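\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Dem}{Dem}

\begin{document}

\title{A Shapley--Folkman Theorem for Discrete Convex Sets\\
with Prescribed Edge Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Minkowski sums of hole-free subsets of $\ZZ^n$ whose convex hulls
have edge directions in a given set $D$.
By the unimodularity theorem, all such sums are hole-free
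exactly when $D$ is unimodular.
We prove a quantitative version that applies to every $D$.
In any norm, the largest possible distance between such a sum and its convex hull
equals the hereditary discrepancy of $D$, up to a factor polylogarithmic in $n$.
Neither the number nor the size of the summands is restricted.
This determines, up to the same factor, the worst market-clearing error
for concave multi-unit valuations of any demand type.
The proof rests on a property of all convex polytopes:
every point is close to a point that lies deep inside its own face,
in the sense of Gaussian measure.
\end{abstract}

\noindent{\bf Keywords}:
discrete convex analysis, Minkowski sum, Shapley--Folkman theorem,
lattice polytope, hereditary discrepancy, demand type

\tableofcontents

\section{Introduction}
\label{SCintro}

A sum of many sets is nearly convex.
Write $\overline{S}$ for the convex hull of $S\subseteq\RR^n$, and let
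\[
 W=S_1+\cdots+S_m=\{z^1+\cdots+z^m \mid z^i\in S_i\}
\]
be the Minkowski sum of compact sets $S_1,\ldots,S_m$.
Suppose that each $S_i$ has inner radius at most $L$, that is,
each point of $\overline{S_i}$ is a convex combination of points of $S_i$
that lie in one Euclidean ball of radius $L$.
The Shapley--Folkman--Starr theorem \cite{Sta69} then places every point of
$\overline{W}$ within Euclidean distance $L\sqrt{\min(n,m)}$ of $W$;
see \cite{BR20,WT24} for refinements.
In economics the $S_i$ are the demand sets of the agents,
and this distance is the amount by which a market fails to clear.

For indivisible goods the summands are subsets of $\ZZ^n$,
and one asks what is gained if they are convex in a discrete sense \cite{Mur03}.
Murota and Tamura answered this for integrally convex sets,
whose definition is recalled in Section~\ref{SCprelim}.

\begin{theorem}[Murota--Tamura \cite{MT23}] \label{THmt}
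If $n\ge2$ and $S_1,\ldots,S_m\subseteq\ZZ^n$ are integrally convex,
then each point of $\overline{W}$ is within $\ell_\infty$-distance
$(1-1/n)\min(n,m)$ of $W$, and within Euclidean distance
$\frac12\sqrt{n\min(n,m)}$ of $W$.
\end{theorem}

A second line of work looks at the edges of the summands.
Throughout, $D\subseteq\ZZ^n$ is a nonempty finite set of primitive vectors
(nonzero vectors whose entries have greatest common divisor one).
A set $S\subseteq\ZZ^n$ is {\em hole-free} if $S=\overline{S}\cap\ZZ^n$.
We call a nonempty finite set $S$ {\em $D$-convex} if it is hole-free and
each edge of the polytope $\overline{S}$ is parallel to a vector of $D$.
The set $D$ is {\em unimodular} if each of its linearly independent subsets
extends to a basis of the lattice $\ZZ^n$.
The next theorem is due to Danilov, Koshevoy and Murota \cite{DK04,DKM01}
and, in the language of demand types, to Baldwin and Klemperer \cite{BK19};
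see also \cite{TY19}.

\begin{theorem}[Unimodularity theorem] \label{THunimod}
All Minkowski sums of $D$-convex sets are hole-free
if and only if $D$ is unimodular.
\end{theorem}

Theorem~\ref{THmt} gives the same bound for all integrally convex summands,
however simple they are.
Theorem~\ref{THunimod} is sensitive to the summands,
but gives no bound once unimodularity fails.
Between the two lies a theorem of Nguyen and Vohra \cite{NV24},
discussed in \cite[Remark~3.1]{MT23}, which bounds the distance for subsets of
$\{0,1\}^n$ in terms of the sparsity of their edges.

The purpose of this paper is to find the distance for an arbitrary $D$.
We show that it is the hereditary discrepancy of $D$, up to a factor
$O(\log^{5/2}n)$ in the maximum norm and $O(\log^{7/2}n)$ in any norm.
In other words, sums of the two-point sets $\{0,d\}$, $d\in D$,
are nearly the worst case among all sums of $D$-convex sets.

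The difficulty is present already for one summand.
A $D$-convex set may be large, and it cannot in general be cut into
pieces that lie in unit cubes.
It is easy to round a point of $\overline{S}$ to a nearby lattice point
of the affine hull, but that point may fall outside $\overline{S}$.
Passing to a face and rounding again loses a factor $n$ (Remark~\ref{RMnaive}).
We avoid this loss by finding a nearby face in which a single rounding succeeds.

Section~\ref{SCprelim} collects definitions and the results we quote.
Section~\ref{SCresult} states our results:
Theorems~\ref{THmain} and~\ref{THexplicit} bound the distance,
Theorem~\ref{THholes} treats integer points,
Theorem~\ref{THlocal} gives an approximate form of integral convexity,
and Theorem~\ref{THequil} concerns competitive equilibria.
Section~\ref{SCproof} contains the proofs.

\section{Preliminaries}
\label{SCprelim}

\subsection{Sets with prescribed edge directions}

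For a polytope $F$, let $\lin F$ be the linear space parallel to its affine hull.
This space is spanned by the edge directions of $F$.
Faces are always nonempty, and a polytope is a face of itself.
If $S$ is $D$-convex and $F$ is a face of $\overline{S}$,
then $F\cap\ZZ^n$ is $D$-convex with convex hull $F$,
and $\lin F$ has a basis contained in $D$.
We also use that $\overline{W}=\overline{S_1}+\cdots+\overline{S_m}$,
and that a face of a sum of polytopes is a sum of faces of the summands.

Given a norm $\|\cdot\|$ on $\RR^n$, the quantity we study is
\begin{equation} \label{rhodef}
 \rho(D)=\sup_{W}\ \max_{x\in\overline{W}}\ \min_{z\in W}\|x-z\| ,
\end{equation}
where $W$ ranges over the sums of any finite number of $D$-convex sets.
We write $\rho^{\ZZ}(D)$ when $x$ is restricted to $\overline{W}\cap\ZZ^n$.
A subscript $\infty$, here and below, indicates the maximum norm.

A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex} \cite{Mur03} if
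\begin{equation} \label{icdef}
 x\in\overline{\{z\in S\mid \|x-z\|_\infty<1\}}
 \qquad\text{for all } x\in\overline{S}.
\end{equation}
A finite integrally convex set is $D$-convex for some $D\subseteq\{-1,0,1\}^n$.
Indeed, \eqref{icdef} at integer points shows that it is hole-free,
and \eqref{icdef} at a point of an edge close to a vertex gives the edge direction.
The converse fails.

\begin{example}
Let $a=(1,1,0)$ and $b=(1,-1,1)$.
The set $S=\{0,a,b,a+b\}$ is $\{a,b\}$-convex.
The center $(1,0,1/2)$ of $\overline{S}$ has $\ell_\infty$-distance $1$
from all four points, so $S$ is not integrally convex.
\end{example}

\subsection{Discrepancy and Gaussian measure}

The {\em hereditary discrepancy} of $D$ in the norm $\|\cdot\|$ is
\[
 \hd(D)=\max_{J\subseteq D}\ \min_{\varepsilon\in\{-1,1\}^J}
 \Big\|\sum_{d\in J}\varepsilon_d\, d\Big\| .
\]
By Ghouila-Houri's criterion \cite[Theorem~19.3]{Sch86}, the positive integer
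$\hd_\infty(D)$ equals $1$ if and only if
the matrix with columns $D$ is totally unimodular.

We denote by $g$ a standard Gaussian vector and by $\BB$ the Euclidean unit ball,
in the dimension required by the context.
The letter $C$ stands for absolute constants, not always the same.
Put
\[
 \lambda(D)=\inf\{\EE\|Tg\| \mid
 T \text{ is a real matrix with $n$ rows and } D\subseteq T\BB\}.
\]
The usual bound on the maximum of Gaussian variables gives
\begin{equation} \label{gaussmax}
 \EE\|Tg\|_\infty\le\sqrt{2\ln(2n)}\cdot
 (\text{largest Euclidean norm of a row of } T).
\end{equation}

\begin{theorem} \label{THfactor}
\quad

\noindent{\rm (1) (Matou\v{s}ek--Nikolov--Talwar \cite{MNT20})}
There is a matrix $T$ with $D\subseteq T\BB$ whose rows have Euclidean norm at most
$C\ln(2n)\hd_\infty(D)$.
Hence $\lambda_\infty(D)\le C\ln^{3/2}(2n)\hd_\infty(D)$.

\noindent{\rm (2) (Dadush--Nikolov--Talwar--Tomczak-Jaegermann \cite{DNTT18})}
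In every norm, $\lambda(D)\le C\ln^{5/2}(2n)\hd(D)$.
\end{theorem}

Our lattice points will come from the following theorem.

\begin{theorem}[Banaszczyk--Szarek \cite{BS97}] \label{THbs}
Let $\Lambda$ be a lattice of full rank in a Euclidean space,
generated by vectors of length at most $1$.
A closed convex set of standard Gaussian measure at least $1/2$
meets every translate of $\Lambda$.
\end{theorem}

\section{Results}
\label{SCresult}

Our main theorem is the following.

\begin{theorem} \label{THmain}
For every $D\subseteq\ZZ^n$,
\[
 \tfrac12\hd_\infty(D)\le\rho_\infty(D)\le C\ln^{5/2}(2n)\,\hd_\infty(D).
\]
In an arbitrary norm,
\[
 \tfrac12\hd(D)\le\rho(D)\le C\ln^{7/2}(2n)\,\hd(D).
\]
\end{theorem}

The upper bounds follow from explicit estimates, which are often stronger.
They involve the integer
\begin{equation} \label{elldef}
 \ell=\lceil 2\log_2(24n)\rceil \ \ (\ge 10).
\end{equation}

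\begin{theorem} \label{THexplicit}
Let $S_1,\ldots,S_m\subseteq\ZZ^n$ be $D$-convex,
let $W=S_1+\cdots+S_m$, and let $x\in\overline{W}$.

\noindent{\rm (1)}
For each norm there is $z\in W$ with $\|x-z\|\le 13\,\ell\,\lambda(D)$.

\noindent{\rm (2)}
If $\|d\|_2\le L$ for all $d\in D$, there are $z,z'\in W$ with
\[
 \|x-z\|_\infty\le 13\,L\,\ell\sqrt{2\ln(2n)},
 \qquad
 \|x-z'\|_2\le 11\,L\sqrt{n\ell}.
\]
\end{theorem}

Up to a factor $O(\sqrt{\log n})$, the last inequality is the
Shapley--Folkman--Starr bound $L\sqrt n$.
Here, however, $L$ bounds only the spacing of the lattice points
on the edges of the summands.
Nothing is assumed about the inner radius.

\begin{example} \label{EXhadamard}
Both bounds in Theorem~\ref{THexplicit}(2) are optimal up to the logarithms.
Let $k$ be a power of two that divides $n$, and let $D$ consist of the columns
of a block-diagonal matrix with $n/k$ Hadamard blocks of order $k$.
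These are $n$ orthogonal vectors of length $L=\sqrt k$.
For $W=\sum_{d\in D}\{0,d\}$ and $x=\frac12\sum_{d\in D}d$,
every $z\in W$ has $\|x-z\|_2=L\sqrt n/2$, and so $\|x-z\|_\infty\ge L/2$.
\end{example}

\begin{example} \label{EXrect}
Arrange $n=4^q$ goods in a $2^q\times2^q$ grid, where $q\ge1$,
and let $D$ consist of the indicator vectors of the axis-parallel rectangles.
Each rectangle is a disjoint union of at most $(2q)^2$ dyadic rectangles,
and each good lies in $(q+1)^2$ dyadic rectangles.
Let $T$ be $2q$ times the incidence matrix of goods and dyadic rectangles.
Then $D\subseteq T\BB$, and the rows of $T$ have norm $2q(q+1)$.
Theorem~\ref{THexplicit}(1) and \eqref{gaussmax} give
$\rho_\infty(D)=O(\log^{7/2}n)$, although the edges are far from sparse.
For $m\ge n$ integrally convex summands,
the bounds in Theorem~\ref{THmt} are of order $n$.
\end{example}

For integer points we obtain a quantitative form of Theorem~\ref{THunimod}.
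All three terms below vanish in the unimodular case.

\begin{theorem} \label{THholes}
If $D$ contains the $n$ unit vectors, then
\[
 \tfrac12\big(\hd_\infty(D)-1\big)\le\rho^{\ZZ}_\infty(D)
 \le C\ln^{5/2}(2n)\big(\hd_\infty(D)-1\big).
\]
\end{theorem}

Integral convexity is not preserved by Minkowski sums \cite{MT23}.
The next theorem shows that \eqref{icdef} does hold for sums of $D$-convex sets
once the neighborhood is enlarged.
By \eqref{rhodef}, its radius cannot be taken smaller than $\rho(D)$.

\begin{theorem} \label{THlocal}
Let $W$ be a sum of $D$-convex sets. In every norm,
\[
 x\in\overline{\{z\in W\mid \|x-z\|\le2\rho(D)\}}
 \qquad\text{for all } x\in\overline{W}.
\]
\end{theorem}

We turn to markets with $n$ indivisible goods and money.
Agent $i$ has a valuation $u_i:X_i\to\RR$ on a nonempty finite set
$X_i\subseteq\ZZ^n$. At prices $p\in\RR^n$ the agent demands
\[
 \Dem_i(p)=\mathop{\rm argmax}_{z\in X_i}\ \big(u_i(z)-p^\top z\big).
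\]
The valuation is {\em concave of demand type $D$} \cite{BK19}
if all of these sets are $D$-convex.
The {\em clearing error} at a supply $x\in\overline{X_1+\cdots+X_m}$
is the minimum of $\|z^1+\cdots+z^m-x\|$ over all $p\in\RR^n$
and all $z^i\in\Dem_i(p)$.
It is zero exactly when a competitive equilibrium exists.

\begin{theorem} \label{THequil}
The supremum of the clearing error, over all markets with concave valuations
of demand type $D$ and all supplies, is $\rho(D)$.
Over integer supplies it is $\rho^{\ZZ}(D)$.
In particular, there are always prices and demanded bundles for which
demand and supply of every good differ by at most $C\ln^{5/2}(2n)\hd_\infty(D)$.
\end{theorem}

\begin{remark} \label{RMcompare}
We compare these results with the closest earlier work.
\begin{itemize}
\item
Let $D$ consist of the nonzero $\{-1,0,1\}$-vectors with at most $\Delta$ entries
of each sign.
For $D$-convex subsets of $\{0,1\}^n$, the theorem of Nguyen and Vohra \cite{NV24}
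bounds the $\ell_\infty$-distance by $2\Delta-1$.
Theorem~\ref{THexplicit}(2) gives $O(\sqrt\Delta\log^{3/2}n)$
for all $D$-convex subsets of $\ZZ^n$,
and the order $\sqrt\Delta$ is necessary by Example~\ref{EXhadamard}.
On $\{0,1\}^n$ their bound, which does not involve $n$,
remains the better one when $\Delta$ is small compared with $\log^3n$.

\item
For two-point summands, the rounding theorem of Lov\'asz, Spencer and
Vesztergombi \cite{LSV86} bounds the distance by $\hd(D)$.
The recent solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL26}
gives $\hd_\infty(D)\le CL$ when $D\subseteq L\BB$.
Theorems~\ref{THmain} and~\ref{THexplicit} extend these bounds from segments
to arbitrary lattice polytopes, at the cost of logarithmic factors.

\item
For summands contained in unit cubes, Ambrus and Bozzai \cite{AB23} prove
the bound $O(\sqrt n)$ in the maximum norm.
By \eqref{icdef} it applies to all integrally convex summands.
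Our gain for such summands is therefore in the dependence on $D$,
as in Example~\ref{EXrect}.

\item
Gubeladze \cite{Gub12} and Handelman \cite{Han20} obtain exact decomposition
results for polytopes with long edges and for large multiples of one polytope,
respectively.
Here the polytopes may be thin and the edges may have any lattice length.
\end{itemize}
We do not know whether $\rho(D)\le C\hd(D)$ always holds.
\end{remark}

\section{Proofs}
\label{SCproof}

\subsection{Proofs of Theorems \ref{THmain} and \ref{THexplicit}}

Let $P\subseteq\RR^n$ be a polytope.
For $y\in P$, let $F(y)$ be the face of $P$ that has $y$ in its relative interior,
and let $\Pi(y)$ be the orthogonal projection onto $\lin F(y)$.
We call $y$ {\em deep} if
\[
 \Pr\big[\,y+\Pi(y)g\in F(y)\,\big]\ge\tfrac34 .
\]
For example, every vertex is deep.
The following lemma is the main step.
It involves no lattice, and no assumption on the number or shape of the faces.

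\begin{lemma} \label{LMdeep}
Let $P\subseteq\RR^n$ be a polytope and let $x\in P$.

\noindent{\rm (1)}
For each norm there is a deep point $y\in P$ with $\|x-y\|\le12\,\ell\,\EE\|g\|$.

\noindent{\rm (2)}
There is a deep point $y\in P$ with $\|x-y\|_2\le10\sqrt{n\ell}$.
\end{lemma}
\begin{proof}
See Section~\ref{SCproofdeep}.
\end{proof}

\begin{remark}
Part (2) has the right order.
Take $P=[-a,a]^n$ with $a=\sqrt{\ln n}$, and $x=0$.
A face with a deep point has dimension at most $1/\Pr[|g_1|>a]=o(n)$.
Hence every deep point has Euclidean norm at least $(1-o(1))\sqrt{n\ln n}$.
\end{remark}

The second lemma replaces a Minkowski sum by one polytope.
The reduction to independent faces is the usual one in proofs of the
Shapley--Folkman lemma and of Theorem~\ref{THunimod};
compare \cite[Lemma~4.3]{TY19}.

\begin{lemma} \label{LMreduce}
Let $W$ be a sum of $D$-convex sets and let $x\in\overline{W}$.
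There is a polytope $P\ni x$ with the following property.
For every face $F$ of $P$ there are a point $v\in F$ and a basis $J\subseteq D$
of $\lin F$ such that $F\cap(v+\ZZ J)\subseteq W$,
where $\ZZ J$ is the lattice generated by $J$.
\end{lemma}
\begin{proof}
Let $W=S_1+\cdots+S_m$, and take a vertex $(x^1,\ldots,x^m)$ of the
nonempty polytope
\[
 \{(y^1,\ldots,y^m)\mid y^i\in\overline{S_i},\ y^1+\cdots+y^m=x\}.
\]
Let $P_i$ be the face of $\overline{S_i}$ with $x^i$ in its relative interior.
If $h^i\in\lin P_i$ and $\sum_ih^i=0$, then both points $(x^i\pm\varepsilon h^i)_i$
lie in the displayed polytope for small $\varepsilon>0$, so all $h^i$ vanish.
Thus the spaces $\lin P_i$ form a direct sum.
Put $P=P_1+\cdots+P_m$.

A face of $P$ has the form $F=F_1+\cdots+F_m$, where $F_i$ is a face of $P_i$.
Choose a vertex $v^i$ of $F_i$ and a basis $J_i\subseteq D$ of $\lin F_i$.
Put $v=\sum_iv^i$ and $J=\bigcup_iJ_i$; then $J$ is a basis of $\lin F$.
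Let $z\in F\cap(v+\ZZ J)$, and write $z=\sum_iz^i$ with $z^i\in F_i$.
As the sum of the spaces is direct, $z^i-v^i\in\ZZ J_i$.
Therefore $z^i\in\overline{S_i}\cap\ZZ^n=S_i$, and $z\in W$.
\end{proof}

\begin{remark} \label{RMnaive}
Lemma~\ref{LMreduce} and \cite{LSV86} give the weaker bound $\rho(D)\le n\hd(D)$.
Indeed, a point of a face $F$ is within $\hd(D)$ of some $z\in v+\ZZ J$.
If $z\notin F$, move towards $z$ until a proper face is reached, and repeat.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{THexplicit}]
Take $P$ from Lemma~\ref{LMreduce}.

(1) The infimum defining $\lambda(D)$ may be restricted to invertible
$n\times n$ matrices.
To see this, replace $T$ by $T_\varepsilon=(TT^\top+\varepsilon I)^{1/2}$.
Then $T_\varepsilon\BB\supseteq T\BB$, and
$\EE\|T_\varepsilon g\|\to\EE\|Tg\|$ as $\varepsilon\to0$.
Since $W$ is finite, it suffices to find $z\in W$ with
$\|x-z\|\le13\ell\,\EE\|Tg\|$ for each invertible $T$ with $D\subseteq T\BB$.

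Apply $T^{-1}$ to $x$, $P$, $W$ and $D$,
and replace the norm by $u\mapsto\|Tu\|$.
The property in Lemma~\ref{LMreduce} is preserved, and it is all that we use.
So we may assume $D\subseteq\BB$, and must find $z\in W$ with
$\|x-z\|\le13\ell w$, where $w=\EE\|g\|$.

Let $y$ be given by Lemma~\ref{LMdeep}(1).
Put $F=F(y)$ and $\Pi=\Pi(y)$, and take $v$ and $J$ for this face.
By Jensen's inequality $\EE\|\Pi g\|\le w$, so
$\Pr[\|\Pi g\|\le4w]\ge3/4$.
As $y$ is deep, the closed convex set
\[
 K=\{u\in\lin F\mid y+u\in F,\ \|u\|\le4w\}
\]
has Gaussian measure at least $1/2$ in $\lin F$.
Theorem~\ref{THbs} gives a point $u\in K\cap(v-y+\ZZ J)$.
(If $F$ is a vertex, take $u=0$.)
Then $z=y+u$ lies in $F\cap(v+\ZZ J)\subseteq W$, and
$\|x-z\|\le(12\ell+4)w\le13\ell w$.

(2) The first bound follows from (1) and \eqref{gaussmax} with $T=LI$.
For the second, rescale so that $L=1$.
Repeat the last argument with $y$ from Lemma~\ref{LMdeep}(2),
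and with the condition $\|u\|_2\le2\sqrt n$ in the definition of $K$.
Since $\EE\|\Pi g\|_2^2\le n$, the measure of $K$ is again at least $1/2$.
We obtain $z'\in W$ with
$\|x-z'\|_2\le10\sqrt{n\ell}+2\sqrt n\le11\sqrt{n\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THmain}]
The upper bounds follow from Theorems~\ref{THexplicit}(1) and~\ref{THfactor}.
For the lower bounds, let $J\subseteq D$ attain $\hd(D)$.
Each $\{0,d\}$ is $D$-convex, because $d$ is primitive.
Put $W=\sum_{d\in J}\{0,d\}$ and $x=\frac12\sum_{d\in J}d$.
For every $z\in W$, the vector $2(z-x)$ is a signed sum of the elements of $J$.
Hence $\|x-z\|\ge\hd(D)/2$.
\end{proof}

\subsection{Proof of Lemma \ref{LMdeep}}
\label{SCproofdeep}

We choose $y$ by minimizing a potential that charges for movement
and rewards a drop in the dimension of the face.
At a minimizer, no random walk can reach smaller faces cheaply.
We then run $\ell$ walks from $y$ together, each of which takes over
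the part of a Brownian motion that the preceding ones can no longer follow.
Their average stays in $F(y)$ by convexity,
and we show that with probability at least $3/4$ it equals the Brownian motion.

Walks that stick to the faces they reach are due to
Lovett and Meka \cite{LM15}, following Bansal \cite{Ban10}.
The use of the trace exponential goes back to Ahlswede and Winter \cite{AW02}.
That a polytope is large when its faces of codimension $k$ are at distance
at least $\sqrt k$ from an interior point was shown, for volume,
by Karasev \cite{Kar25} with a method of Rogers \cite{Rog58}.

For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.
We use the following standard facts \cite{Car10}.
The function $A\mapsto\tr e^A$ is convex and monotone for $\preceq$,
its gradient is $e^A$, and it satisfies the Golden--Thompson inequality
$\tr e^{A+A'}\le\tr(e^Ae^{A'})$.

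Fix a standard Brownian motion $(B_t)$ in $\RR^n$.
A {\em walk from $y\in P$} is a process
\[
 Y_t=y+\int_0^tA_s\,dB_s\qquad(0\le t\le1)
\]
that stays in $F(y)$, where the $n\times n$ matrices $A_s$ are progressively
measurable, have operator norm at most $\ell$, and satisfy $\Pi(y)A_s=A_s$.
Its {\em variation} is
\[
 V_t=\int_0^tA_sA_s^\top ds,\qquad 0\preceq V_t\preceq\ell^2I .
\]
Put $\tau=100\,\ell$. For $y\in P$ and $\Gamma\succeq0$, define
\[
 \Psi(y,\Gamma)=\tr\exp\big(\Gamma/\tau+\Pi(y)\big).
\]
We call $y$ {\em stable} if there is $\Gamma\succeq0$ such that
$\Psi(y,\Gamma)\le6n$ and
\begin{equation} \label{stable}
 \EE\,\Psi(Y_t,\Gamma+V_t)\ge\Psi(y,\Gamma)
 \quad\text{for every walk from $y$ and every } t\in[0,1].
\end{equation}
The lemma follows from the three claims below.
For the first two, note that $F(y')\supseteq F(y)$,
and hence $\Pi(y')\succeq\Pi(y)$, for all $y'\in P$ close enough to $y$.
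So $\Psi$ and $y\mapsto\dim F(y)$ are lower semicontinuous.

\medskip
\noindent{\bf Claim 1.}
{\em For each norm there is a stable point $y$ with
$\|x-y\|\le12\,\ell\,\EE\|g\|$.}

\begin{proof}
Put $w=\EE\|g\|$.
On the compact set $P\times\{\Gamma\mid0\preceq\Gamma\preceq36\ell^2I\}$ define
\[
 \Phi(y,\Gamma)=\EE\big\|y-x+(36\ell^2I-\Gamma)^{1/2}g\big\|,
 \qquad
 U=\frac{\Phi}{6\ell w}+\frac{\Psi}{3n}.
\]
As $\Phi$ is continuous, $U$ attains its minimum at some $(y,\Gamma)$.
We have $\Phi(x,0)=6\ell w$ and $\Psi(x,0)\le en$,
so $U(y,\Gamma)\le U(x,0)\le2$.
Together with Jensen's inequality, this gives
\[
 \|x-y\|\le\Phi(y,\Gamma)\le12\ell w,\qquad \Psi(y,\Gamma)\le6n .
\]
The second inequality bounds the largest eigenvalue of $\Gamma/\tau+\Pi(y)$
by $\ln(6n)$.
By \eqref{elldef} we have $\ln(6n)\le(\ell\ln2)/2$, and therefore
\[
 \Gamma\preceq\tau\ln(6n)\,I\preceq35\ell^2I .
\]
Thus, for any walk from $y$, the pair $(Y_t,\Gamma+V_t)$ lies in the domain of $U$,
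and $\EE\,U(Y_t,\Gamma+V_t)\ge U(y,\Gamma)$.
To deduce \eqref{stable}, it remains to show that
\begin{equation} \label{phiconst}
 \EE\,\Phi(Y_t,\Gamma+V_t)=\Phi(y,\Gamma).
\end{equation}

Put $\Sigma=36\ell^2I-\Gamma$, take $g$ independent of the Brownian motion, and let
\[
 \xi=Y_t-y+(\Sigma-V_t)^{1/2}g .
\]
For $a\in\RR^n$, It\^o's formula shows that
$\exp\big(\sqrt{-1}\,a^\top(Y_t-y)+\frac12a^\top V_ta\big)$
is a bounded martingale, so its mean is $1$.
Integrating first over $g$, we obtain
\[
 \EE\exp(\sqrt{-1}\,a^\top\xi)
 =\EE\exp\Big(\sqrt{-1}\,a^\top(Y_t-y)-\tfrac12a^\top(\Sigma-V_t)a\Big)
 =\exp\big(-\tfrac12a^\top\Sigma a\big).
\]
Hence $\xi$ has the same law as $\Sigma^{1/2}g$,
and both sides of \eqref{phiconst} equal $\EE\|y-x+\xi\|$.
\end{proof}

\noindent{\bf Claim 2.}
{\em There is a stable point $y$ with $\|x-y\|_2\le10\sqrt{n\ell}$.}

\begin{proof}
Let $y$ minimize $\|y-x\|_2^2+\tau\dim F(y)$ over $P$.
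Comparison with $x$ gives $\|y-x\|_2^2\le\tau n=100n\ell$.
We verify stability with $\Gamma=0$. Clearly $\Psi(y,0)\le en\le6n$.

Given a walk from $y$, put $Z=V_t/\tau+\Pi(Y_t)-\Pi(y)$.
Since $\EE\|Y_t-x\|_2^2=\|y-x\|_2^2+\EE\tr V_t$,
the minimality of $y$ implies $\EE\tr Z\ge0$.
Also $\Pi(y)Z=Z$, so that $e^{\Pi(y)}Z=eZ$.
By convexity,
\[
 \Psi(Y_t,V_t)=\tr e^{\Pi(y)+Z}
 \ge\tr e^{\Pi(y)}+\tr\big(e^{\Pi(y)}Z\big)=\Psi(y,0)+e\tr Z .
\]
Taking expectations proves \eqref{stable}.
\end{proof}

\noindent{\bf Claim 3.}
{\em Every stable point is deep.}

\begin{proof}
Let $y$ be stable, with matrix $\Gamma$. Write
\[
 F=F(y),\qquad \Pi=\Pi(y),\qquad H=\Gamma/\tau+\Pi,\qquad Q=e^H .
\]
Then $Q\succeq I$ and $\tr Q\le6n$.

\smallskip
{\em Step 1: The walks.}
We construct processes $Y^1,\ldots,Y^\ell$ in $F$, all starting at $y$.
In terms of their current positions, put
\[
 N^0_t=R^0_t=\Pi,\qquad
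 N^i_t=\Pi-\Pi(Y^i_t),\qquad
 R^i_t=N^i_tR^{i-1}_t\qquad(i=1,\ldots,\ell).
\]
Thus $N^i_t$ is the orthogonal projection onto the orthogonal complement of
$\lin F(Y^i_t)$ in $\lin F$.
Each $R^i_t$ has operator norm at most $1$ and satisfies $\Pi R^i_t=R^i_t$.
The processes evolve by
\begin{equation} \label{sde}
 dY^i_t=\ell\,\Pi(Y^i_t)R^{i-1}_t\,dB_t
 =\ell\,(R^{i-1}_t-R^i_t)\,dB_t .
\end{equation}

These equations are solved in finitely many stages.
During a stage all coefficient matrices are kept at their values at its start.
Each $Y^i$ then moves continuously in the affine hull of its current face,
with increments that are a fixed linear image of those of $B$.
The stage ends at the first time at which some $Y^i$ reaches
the relative boundary of its face. This is a stopping time.
At that time $\sum_i\dim F(Y^i)$ drops, so there are at most $n\ell+1$ stages.
It follows that each $Y^i$ is a walk from $y$.
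Its face can only shrink, so $N^i_s\preceq N^i_t$ for $s\le t$.

Summing \eqref{sde} over $i$, we find
\[
 \frac1\ell\sum_{i=1}^\ell Y^i_1=y+\Pi B_1-\int_0^1R^\ell_s\,dB_s .
\]
The left side lies in $F$.
If $N^\ell_1=0$, then $R^\ell_s=0$ for all $s\le1$,
and the integral, which is a finite sum over the stages, vanishes.
Therefore
\begin{equation} \label{average}
 \Pr[\,y+\Pi B_1\notin F\,]\le\Pr[\,N^\ell_1\ne0\,].
\end{equation}

\smallskip
{\em Step 2: A recursion.}
For $i=0,1,\ldots,\ell$ and $t\in[0,1]$ define
\[
 G^i_t=\int_0^tN^i_s\,ds,\qquad k_i(t)=\EE\tr(QN^i_t)\in[0,6n].
\]
We have $R^i_s(R^i_s)^\top\preceq N^i_s$,
and $(A-A')(A-A')^\top\preceq2AA^\top+2A'A'^\top$ for any matrices $A,A'$.
So for $i\ge1$ the variation $V^i_t$ of $Y^i$ satisfies
\begin{equation} \label{varbound}
 \frac{V^i_t}{\tau}\preceq\frac\theta3\,(G^{i-1}_t+G^i_t),
 \qquad\text{where}\quad \theta=\frac{6\ell^2}{\tau}=0.06\,\ell .
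\end{equation}
By monotonicity, convexity and the Golden--Thompson inequality, in this order,
\begin{align}
 \Psi(Y^i_t,\Gamma+V^i_t)
 &=\tr\exp\big(H+V^i_t/\tau-N^i_t\big) \nonumber\\
 &\le\tr\exp\Big(H+\tfrac13\big(\theta G^{i-1}_t+\theta G^i_t-3N^i_t\big)\Big)
 \nonumber\\
 &\le\tfrac13\Big(\tr e^{H+\theta G^{i-1}_t}+\tr e^{H+\theta G^i_t}
 +\tr e^{H-3N^i_t}\Big) \nonumber\\
 &\le\tfrac13\tr\Big(Q\big(e^{\theta G^{i-1}_t}+e^{\theta G^i_t}
 +e^{-3N^i_t}\big)\Big). \label{gt}
\end{align}

These exponentials can be computed exactly.
Fix $j$ and a sample path.
The projections $N^j_s$ increase with $s$,
so they have a common orthonormal basis of eigenvectors.
On each basis vector the eigenvalue is $0$ before some time $a\in[0,\infty]$
and $1$ from then on.
The corresponding eigenvalue of $G^j_t$ is $\max(t-a,0)$.
Comparing eigenvalues gives
\[
 e^{\theta G^j_t}=I+\theta\int_0^te^{\theta(t-s)}N^j_s\,ds .
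\]
Moreover, $e^{-3N^i_t}=I-(1-e^{-3})N^i_t\preceq I-\frac34N^i_t$.
Insert these relations into \eqref{gt} and take expectations.
By \eqref{stable}, the expectation of the left side is at least $\tr Q$.
The terms $\tr Q$ cancel, and we are left with
\begin{equation} \label{recursion}
 \tfrac34\,k_i(t)\le\theta\int_0^te^{\theta(t-s)}\big(k_{i-1}(s)+k_i(s)\big)\,ds
 \qquad(1\le i\le\ell,\ 0\le t\le1).
\end{equation}

\smallskip
{\em Step 3: Geometric decay.}
Put $M_i=\sup_{0\le t\le1}e^{-5\theta t}k_i(t)$, so that $M_i\le6n$.
Since
\[
 \theta\int_0^te^{\theta(t-s)}e^{5\theta s}\,ds\le\tfrac14e^{5\theta t},
\]
inequality \eqref{recursion} yields $\frac34M_i\le\frac14(M_{i-1}+M_i)$,
that is, $M_i\le M_{i-1}/2$.
We have $e^{5\theta}=e^{0.3\ell}\le2^{\ell/2}$,
and $2^{\ell/2}\ge24n$ by \eqref{elldef}. Hence
\[
 k_\ell(1)\le e^{5\theta}M_\ell\le2^{\ell/2}\cdot2^{-\ell}\cdot6n\le\tfrac14 .
\]
As $Q\succeq I$, we have $\tr(QN^\ell_1)\ge1$ whenever $N^\ell_1\ne0$.
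Thus $\Pr[N^\ell_1\ne0]\le1/4$.
Since $B_1$ is a standard Gaussian vector, \eqref{average} shows that $y$ is deep.
\end{proof}

Claims 1 and 3 give Lemma~\ref{LMdeep}(1),
and Claims 2 and 3 give Lemma~\ref{LMdeep}(2).

\subsection{Proofs of Theorems \ref{THholes}, \ref{THlocal} and \ref{THequil}}

\begin{proof}[Proof of Theorem~\ref{THholes}]
Put $h=\hd_\infty(D)$.
If $h=1$, the matrix with columns $D$ is totally unimodular.
Then $D$ is unimodular, and $\rho^\ZZ_\infty(D)=0$ by Theorem~\ref{THunimod}.
If $h\ge2$, the upper bound follows from Theorem~\ref{THmain} and $h\le2(h-1)$.

For the lower bound, let $J\subseteq D$ attain $h$.
Let $J'\subseteq D$ consist of the unit vectors of the coordinates in which
$\sum_{d\in J}d$ is odd. Put
\[
 W=\sum_{d\in J}\{0,d\}+\sum_{d\in J'}\{0,d\},\qquad
 x=\frac12\sum_{d\in J}d+\frac12\sum_{d\in J'}d\ \in\overline{W}\cap\ZZ^n .
\]
For $z\in W$, the vector $2(z-x)$ is a signed sum of the elements of $J$
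plus a vector in $\{-1,0,1\}^n$.
Hence $\|x-z\|_\infty\ge(h-1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THlocal}]
Put $\rho=\rho(D)$, which is positive and finite by Theorem~\ref{THmain}.
By the separation theorem it suffices to find, for each $c\in\RR^n$,
a point $z\in W$ with $\|x-z\|\le2\rho$ and $c^\top z\le c^\top x$.

Let $y$ minimize $c^\top u$ over all $u\in\overline{W}$ with $\|u-x\|\le\rho$.
The point $u=x$ satisfies the norm constraint strictly.
So there is a Lagrange multiplier $\eta\ge0$ such that $y$ minimizes
$c^\top u+\eta\|u-x\|$ over $\overline{W}$, and $\eta\|y-x\|=\eta\rho$.
Comparison with $u=x$ gives
\[
 c^\top y+\eta\rho\le c^\top x .
\]
Let $F$ be the face of $\overline{W}$ with $y$ in its relative interior.
For $h\in\lin F$, comparison with $u=y-\varepsilon h$ for small $\varepsilon>0$
gives $c^\top h\le\eta\|h\|$.

Write $F=F_1+\cdots+F_m$ with faces $F_i$ of the convex hulls of the summands.
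The sets $F_i\cap\ZZ^n$ are $D$-convex, so \eqref{rhodef} provides
$z\in W\cap F$ with $\|z-y\|\le\rho$.
Then $\|x-z\|\le2\rho$ and $c^\top z\le c^\top y+\eta\rho\le c^\top x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THequil}]
The passage from sets to markets is standard \cite{BK19,TY19}.
On $X=X_1+\cdots+X_m$, consider the aggregate valuation
\[
 u(z)=\max\Big\{\sum_iu_i(z^i)\ \Big|\ z^i\in X_i,\ \sum_iz^i=z\Big\}.
\]
Its least concave majorant $\hat u$ on $\overline{X}$ is polyhedral,
and so has a supergradient $p$ at the supply $x$.
Then $x$ maximizes $\hat u(z)-p^\top z$ over $\overline{X}$.
It therefore lies in the convex hull of the maximizers of $u(z)-p^\top z$ over $X$.
These maximizers form the set $\Dem_1(p)+\cdots+\Dem_m(p)$,
which is a sum of $D$-convex sets.
Hence the clearing error is at most $\rho(D)$,
and at most $\rho^\ZZ(D)$ if $x$ is an integer vector.

Conversely, given $D$-convex sets $S_i$, take $X_i=S_i$ and $u_i=0$.
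Each demand set consists of the integer points of a face of $\overline{S_i}$,
so these valuations are concave of demand type $D$.
All demanded totals lie in $W=S_1+\cdots+S_m$.
The clearing error at $x\in\overline{W}$ is thus at least the distance
from $x$ to $W$.
This proves both equalities, and the last assertion follows from
Theorem~\ref{THmain}.
\end{proof}

\end{document}
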